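\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{introthm}{Theorem}
\renewcommand{\theintrothm}{\Alph{introthm}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Wide neural networks: a monotonicity formula]{Wide neural networks: From a monotonicity formula to uniform control of training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Carvalho, Costa, Mour\~ao and Oliveira compared a shallow neural network of width $n$ with its infinite width limit, at initialization and for all training times. We give short proofs of their results. The contributions are:
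\begin{itemize}
\item A quantity which is monotone along every training trajectory. It replaces the usual bootstrap argument, and one integration then controls the neural tangent kernel (NTK), the loss and the outputs for all time.
\item Direct derivations of the Edgeworth expansion at initialization, and of the bound $Cn^{-1/2}\log n$ on the Prokhorov distance to the limiting Gaussian process during training.
\item Examples showing that the original statements need two amendments: an exponentially small singular part at initialization, and enough moments of the NTK for the rate $n^{-1/2}$.
\end{itemize}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}

A randomly initialized network of infinite width is a Gaussian random field \cite{Neal}. Training with a quadratic loss moves it by a linear flow, generated by the neural tangent kernel \cite{Jacot}. For one hidden layer and a general law of the parameters, Carvalho, Costa, Mour\~ao and Oliveira \cite{CCMO} estimated how far a network of finite width is from this picture. This paper simplifies the proofs of those estimates. No result of \cite{CCMO} is used.

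\subsection{Summary}

\subsubsection{Initialization}
Before training, the outputs are normalized sums of independent vectors, and the corrections to Gaussianity form an Edgeworth series. The Fourier argument we give for this is classical, and we claim no new method here.

\subsubsection{Training}
The difficulty in training is a circularity. The residual $E$ decays if the NTK stays positive, the NTK stays positive if the parameters move little, and the parameters move little if $E$ decays. The proofs known to us resolve this by a continuity or first exit argument.

Our observation is that no such argument is needed. Let $\lambda$ be the least eigenvalue of the NTK and $M$ the average cubed size of a perceptron. Then, for a suitable constant $C_0$,
\[
\Big(\frac{\lambda}{M}\Big)^2-\frac{C_0}{\sqrt n}\,|E| \quad\text{never decreases during training.}
\]
This holds for every width and every initial condition, and follows from the quotient rule. For large $n$ it keeps $\lambda/M$ away from zero. That bounds $\int_0^\infty M|E|\,dt$, and this one integral controls both the kernel and the outputs. We need no neighbourhood of the initial parameters and no Gr\"onwall estimate for the parameters. Exponential decay becomes a conclusion which is never fed back into the proof.

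\subsection{Main results}

A perceptron with parameters $\hat\theta=(W^{(2)},W^{(1)},b^{(2)},b^{(1)})\in\R^4$ is the function
\[
p(x)=W^{(2)}\sigma(u_x)+b^{(2)},\qquad u_x=W^{(1)}x+b^{(1)},
\]
where $\sigma$ is continuous. The network with parameters $\theta=(\hat\theta_1,\dots,\hat\theta_n)$ is
\[
f_\theta(x)=\frac1{\sqrt n}\sum_{j=1}^n p_j(x),
\]
where a subscript $j$ means evaluation at $\hat\theta_j$. At initialization the $\hat\theta_j$ are i.i.d., and $p(x)$ has zero mean and finite variance.\footnote{This is the setting of the central limit theorem, which \cite{CCMO} uses throughout. The centering is deduced there from $\bbE W^{(2)}=\bbE b^{(2)}=0$, which is legitimate when $W^{(2)}$ is independent of $(W^{(1)},b^{(1)})$. We assume the centering itself, and no independence within a perceptron.} Norms are Euclidean. The letters $c,C$ denote positive constants, independent of $n$ and $t$, which may change from line to line.

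\subsubsection{Initialization}
For $x=(x_1,\dots,x_k)$, let $\bbP^{(n)}_x$ be the law of $(f_\theta(x_i))_{i\le k}$. Let $\bbP^\infty_x$ be the centered Gaussian law with covariance $\Sigma_{ij}=\bbE[p(x_i)p(x_j)]$. The assumptions of \cite[Section 2]{CCMO} are:
\begin{itemize}
\item[(I)] $\hat\theta$ has a density, every moment of each $p(x_i)$ is finite, and $\Sigma$ is non-degenerate.
\end{itemize}

\begin{introthm}[Short form of Theorem \ref{thm:init}]
Assume {\rm(I)}. Up to a measure of exponentially small mass, $\bbP^{(n)}_x$ has a density which is given by the Edgeworth series, uniformly on $\R^k$ and to all orders in $n^{-1/2}$.
\end{introthm}

\subsubsection{Training}
Fix inputs $X=(X_1,\dots,X_N)$ in an interval $[a,b]$ and labels $Y\in\R^N$. The residual is $E=f_\theta(X)-Y$, and training is the flow $\dot\theta=-\nabla_\theta\frac12|E|^2$. With $\nabla$ the gradient in $\hat\theta$, the NTK of one perceptron is
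\begin{equation}\label{eq:kappa}
\kappa_{zw}=\nabla p(z)\cdot\nabla p(w)=1+\sigma(u_z)\sigma(u_w)+(1+zw)\,(W^{(2)})^2\sigma'(u_z)\sigma'(u_w).
\end{equation}
The NTK of the network and its infinite width limit are
\[
K_{zw}(t)=\frac1n\sum_{j=1}^n\kappa_{zw}(\hat\theta_j(t)),\qquad K^\infty_{zw}=\bbE\,\kappa_{zw}(\hat\theta_1(0)).
\]
We write $K_{xX}$ for the row $(K_{xX_i})$ and $K_{XX}$ for the matrix $(K_{X_iX_l})$. The infinite width network solves
\begin{equation}\label{eq:linear}
\partial_tf_\infty(x,t)=-K^\infty_{xX}\big(f_\infty(X,t)-Y\big),\qquad f_\infty(\cdot,0)=f_{\theta(0)}.
\end{equation}
From \cite[Theorem 2]{CCMO} we keep the following assumptions:
\begin{itemize}
\item[(T)] $\sigma'$ and $\sigma''$ are bounded, $\bbE|\hat\theta|^3<\infty$, and the least eigenvalue $\lambda_\infty$ of $K^\infty_{XX}$ is positive.\footnote{See \cite{Pos} for this positivity. It holds whenever $\Sigma$ is non-degenerate at $X$, because $\sum_iv_i\nabla p(X_i)=0$ forces $\sum_iv_ip(X_i)=0$.}
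\end{itemize}
Given a compact set $S$ of inputs containing the $X_i$, we measure the size of a perceptron by
\[
\rho(\hat\theta)=1+|W^{(2)}|+\max_{x\in S}|\sigma(u_x)|\le C(1+|\hat\theta|).
\]

\begin{introthm}[Special case of Theorem \ref{thm:train}]\label{thm:B}
Assume {\rm(T)} and $\bbE\rho^4<\infty$, with $S=[a,b]$. Let $\delta,\e>0$. For $n$ large, with probability at least $1-\delta$, for all $t\ge0$ and $x,z,w\in[a,b]$,
\[
|E(t)|\le|E(0)|\,e^{-(\lambda_\infty-\e)t},\qquad
|K_{zw}(t)-K^\infty_{zw}|+|f_{\theta(t)}(x)-f_\infty(x,t)|\le C_\delta\sqrt{\frac{\log n}{n}}.
\]
\end{introthm}

Let $\bbP^{(n)}_x(t)$ be the law of $(f_{\theta(t)}(x_i))_{i\le k}$. Let $\bbP^\infty_x(t)$ be the corresponding law for the equation in \eqref{eq:linear}, started from the limiting Gaussian field. The Prokhorov distance $\pi(\mu,\mu')$ is the infimum of those $\e>0$ for which $\mu(F)\le\mu'(F^\e)+\e$ and $\mu'(F)\le\mu(F^\e)+\e$ for all Borel sets $F$. Here $F^\e$ is the $\e$-neighbourhood of $F$.

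\begin{introthm}[Short form of Theorem \ref{thm:law}]\label{thm:C}
Assume {\rm(I)}, {\rm(T)} and $\bbE\rho^6<\infty$, with $S=\{x_i\}\cup\{X_i\}$. Then
\[
\sup_{t\ge0}\pi\big(\bbP^{(n)}_x(t),\bbP^\infty_x(t)\big)\le C\,\frac{\log n}{\sqrt n}.
\]
\end{introthm}

In \cite{CCMO} these two results have the slightly larger factors $(\log n)^{1/2+}$ and $(\log n)^{1+}$, where $s+$ means any exponent above $s$.\footnote{Theorem 4 of \cite{CCMO} prints the second exponent as ``$+$''. Its proof, Theorem C and the abstract there all give $1+$.} They are stated there without the moment conditions on $\rho$, but in that generality both are false (Appendix \ref{app:example}). Theorem \ref{thm:train} assumes only (T), and it gives \cite[Theorem 2]{CCMO} for every law for which that statement is true (Remark \ref{rem:train}). For independent parameters, the condition in Theorem \ref{thm:C} follows from (I) outside a trivial case (Remark \ref{rem:law}).

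\subsection{Related works}

Convergence of training for wide networks was proved in \cite{Du}, and a comparison with the linearized flow that is uniform in time in \cite[Theorem 2.4]{Chizat}. The shortest arguments we know are those of \cite{Chizat,Oymak,Song}. They fix a ball around $\theta(0)$, control the Jacobian on it, and show that the trajectory never exits. The recent machine-checked proof \cite{Zhu} also uses a first exit time. In our setting the natural Lipschitz bound for the Jacobian involves $\max_j|W^{(2)}_j|$, which costs a power of $n$ when the weights have polynomial tails.

The proof in \cite{CCMO} avoids this loss by using a cubic average like our $M$, and we take that idea from there. The average is controlled in \cite{CCMO} by a Gr\"onwall estimate for each perceptron, placed inside a bootstrap on the kernel.

The closest antecedent of our formula is the potential of Oymak and Soltanolkotabi \cite{Oymak}, a weighted sum of $|E|$ and $|\theta-\theta(0)|$. The principle of paying for motion by the decrease of $|E|$ goes back to the length estimates of \L ojasiewicz and Polyak, see \cite{Polyak}. Their potential is controlled where a lower bound on the NTK is already known, whereas ours contains the eigenvalue and produces that bound. We have not seen it elsewhere. The final comparison with the linear flow, by variation of constants, is standard \cite{Chizat,CCMO}.

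Edgeworth series were applied to shallow networks in \cite{Antognini}; see \cite{Celli} for recent non-asymptotic bounds. Our treatment of low frequencies follows Feller \cite[XVI.2]{Feller}. Splitting off a bounded piece of the law is a device going back to Prokhorov. For related forms of the expansion see \cite[Section 19]{BR} and \cite{BCG,BC}. For trained networks with Gaussian weights, Wasserstein bounds which depend on $t$ are proved in \cite{MAT}.

\section{Corrections to gaussianity at initialization}

Let $\gamma$ be the density of $\bbP^\infty_x$. For a multi-index $\alpha$, let $\chi_\alpha$ be the corresponding cumulant of $(p(x_1),\dots,p(x_k))$. Given $l\ge2$, define the polynomial
\[
T_n(\xi)=\sum_{3\le|\alpha|\le l}n^{1-|\alpha|/2}\,\frac{\chi_\alpha}{\alpha!}\,\xi^\alpha .
\]
The following theorem is proved in Appendix \ref{app:edgeworth}.

\begin{theorem}\label{thm:init}
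Assume {\rm(I)}. Then $\bbP^{(n)}_x=\nu_n(y)\,dy+\eta_n$, where $\nu_n\ge0$, the measure $\eta_n\ge0$ has mass at most $Ce^{-cn}$, and for every $l\ge2$
\begin{equation}\label{eq:edgeworth}
\nu_n=\sum_{j=0}^{l}\frac1{j!}\,T_n(-\partial_y)^j\,\gamma+O\big(n^{-(l-1)/2}\big)\quad\text{uniformly on }\R^k.
\end{equation}
If $\bbP^{(m)}_x$ has a bounded density for some $m$, one can take $\eta_n=0$ for $n\ge2m$.
\end{theorem}

\begin{remark}
Formula \eqref{eq:edgeworth} is that of \cite[Theorem 1]{CCMO}, whose formal exponential stands for this truncated series. The term $\eta_n$ is absent there, but it cannot be dropped. Take $\sigma(u)=\max(u,0)$, standard Gaussian parameters and $x=(0,1)$. With positive probability all perceptrons are inactive at both points, so $\bbP^{(n)}_x$ charges the diagonal and has no density.

Whenever the densities do exist, they obey \eqref{eq:edgeworth} at almost every $y$, because $\sum_ne^{cn/2}\eta_n$ is a finite measure. The expansion is uniform if one of them is bounded, and this condition is clearly necessary.
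\end{remark}

\section{Monotonicity of training}

\subsection{A monotone quantity for the Neural Tangent Kernel}\label{ss:mono}

In this subsection $\theta(0)$ is arbitrary, $\sigma'$ and $\sigma''$ are bounded, and constants depend only on $\sigma$, $S$ and $N$. By the chain rule,
\begin{equation}\label{eq:flow}
\frac{d\hat\theta_j}{dt}=-\frac1{\sqrt n}\sum_{i=1}^NE_i\nabla p_j(X_i),\qquad
\partial_tf_{\theta(t)}(x)=-K_{xX}(t)E .
\end{equation}
The function $\rho$ is globally Lipschitz, and $|\nabla p(x)|+|\nabla^2p(x)|\le C\rho$ for $x\in S$. Hence, for $z,w\in S$,
\begin{equation}\label{eq:pointwise}
|\kappa_{zw}|+|\nabla\kappa_{zw}|\le C\rho^2,\qquad
\Big|\frac{d\hat\theta_j}{dt}\Big|\le C\rho_j\frac{|E|}{\sqrt n}.
\end{equation}
The vector field is locally Lipschitz, $|E|$ does not increase, and $\rho$ grows at most linearly. So the flow exists for all $t\ge0$. Put
\[
M(t)=\frac1n\sum_{j=1}^n\rho_j^3\ge1,\qquad \lambda(t)=\lambda_{\min}\big(K_{XX}(t)\big)\ge0,\qquad r(t)=\frac{\lambda(t)}{M(t)}.
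\]
These functions are locally Lipschitz in $t$, and derivatives are taken almost everywhere. Since $\dot E=-K_{XX}E$, and the flow is at rest if $E=0$,
\begin{equation}\label{eq:decay}
\lambda|E|\le-\frac d{dt}|E| .
\end{equation}
Averaging \eqref{eq:pointwise} over $j$, and using that $\lambda_{\min}$ is a Lipschitz function of a symmetric matrix, we get $r\le C$ and
\begin{equation}\label{eq:speed}
|\dot M|+|\dot K_{zw}|+|\dot\lambda|\le C\,\frac{M|E|}{\sqrt n}.
\end{equation}

\begin{lemma}[Monotonicity formula]\label{lem:mono}
There is $C_0$ such that $r^2-C_0|E|/\sqrt n$ is non-decreasing in $t$, for every $n$ and every $\theta(0)$.
\end{lemma}

\begin{proof}
By \eqref{eq:speed}, $|\dot r|\le(|\dot\lambda|+r|\dot M|)/M\le C|E|/\sqrt n$. Using $r\le\lambda$ and then \eqref{eq:decay},
\[
\frac d{dt}r^2\ \ge\ -\frac{2C}{\sqrt n}\,\lambda|E|\ \ge\ \frac{2C}{\sqrt n}\,\frac d{dt}|E|. \qedhere
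\]
\end{proof}

\subsection{Outputs of finite networks for all training times}

The estimates involve two quantities measured at initialization,
\[
E_0=|E(0)|,\qquad \Delta_n=\max_{z,w\in S}|K_{zw}(0)-K^\infty_{zw}| .
\]
Appendix \ref{app:train} deduces the next theorem from Lemma \ref{lem:mono}.

\begin{theorem}\label{thm:train}
Assume {\rm(T)} and let $S=[a,b]$. There is $C$ such that, with probability tending to $1$ as $n\to\infty$, the following hold for all $t\ge0$ and $x,z,w\in S$, where $\omega_n=\Delta_n+CE_0/\sqrt n$:
\begin{enumerate}[\rm(i)]
\item \emph{The kernel stays near its limit:} $|K_{zw}(t)-K^\infty_{zw}|\le\omega_n$.
\item \emph{The residual decays exponentially:} $|E(t)|\le E_0\,e^{-(\lambda_\infty-N\omega_n)t}$.
\item \emph{The outputs follow the linear flow:} $|f_{\theta(t)}(x)-f_\infty(x,t)|\le CE_0\,\omega_n$.
\end{enumerate}
Moreover, for $n\ge2$ and every $q\in[3,4]$ with $\bbE\rho^q<\infty$, in particular for $q=3$,
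\begin{equation}\label{eq:initial}
\bbE E_0^2\le C,\qquad \bbE\Delta_n\le C\,n^{2/q-1}\sqrt{\log n}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:train}
By Markov's inequality, with probability $1-\delta$ we have $E_0\le C_\delta$ and $\omega_n\le C_\delta n^{2/q-1}\sqrt{\log n}$. The case $q=4$ gives Theorem \ref{thm:B}. The case $q=3$ gives part (ii) of \cite[Theorem 2]{CCMO} with no extra assumption, since $E_0\le\sqrt N\max_i|E_i(0)|$.

Parts (i) and (iii) of that theorem follow as soon as $\Delta_n\le C_\delta(\log n)^{1/2+}/\sqrt n$ with probability $1-\delta$; for large $n$, constant factors are absorbed by the exponent $1/2+$. This condition is also necessary, being their part (i) at $t=0$. It is obtained in \cite{CCMO} from a law of large numbers which requires $\kappa_{zw}$ to have finite variance.
\end{remark}

\section{The law of the outputs during training}

\begin{theorem}\label{thm:law}
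Let $x\in\R^k$ and $S=\{x_1,\dots,x_k\}\cup\{X_1,\dots,X_N\}$. Assume {\rm(I)} at the distinct points of $S$, {\rm(T)}, and $\bbE\rho^6<\infty$. Then, for all $n\ge2$ and $t\ge0$,
\[
\pi\big(\bbP^{(n)}_x(t),\bbP^\infty_x(t)\big)\le C\,\frac{\log n}{\sqrt n}.
\]
\end{theorem}

As in \cite{CCMO}, we pass through the linear flow started from the finite network. We need one consequence of Theorem \ref{thm:init}.

\begin{lemma}\label{lem:tv}
Under {\rm(I)}, $|\bbP^{(n)}_x(F)-\bbP^\infty_x(F)|\le C/\sqrt n$ for all Borel sets $F$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:edgeworth} with $l=3$ gives $\nu_n\ge\gamma-g/\sqrt n-C/n$, for a fixed integrable $g\ge0$. Integrating over $F\cap\{|y|\le\log n\}$ yields $\bbP^{(n)}_x(F)\ge\bbP^\infty_x(F)-C/\sqrt n$. The opposite bound follows by taking complements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Since $\pi\le1$, we may take $n$ large. Since selecting coordinates is a Lipschitz map, we may assume that $x$ lists the points of $S$. Put $y(t)=(f_{\theta(t)}(x_i))_{i\le k}$. Let $\Phi_t$ be the flow of \eqref{eq:linear} on $\R^k$, so that $\bbP^\infty_x(t)=(\Phi_t)_*\bbP^\infty_x$.

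For i.i.d.\ centered real variables with variance $s^2$ and a finite third moment, the Berry--Esseen theorem \cite[XVI.5]{Feller} says that their sum divided by $\sqrt n$ has a distribution function uniformly within $O(n^{-1/2})$ of that of $\mathcal N(0,s^2)$. So it exceeds $s\sqrt{\log n}$ in absolute value with probability $O(n^{-1/2})$. Apply this to the finitely many variables $p(X_i)$ and $\kappa_{zw}-K^\infty_{zw}$, and apply Chebyshev's inequality to $M(0)$. Outside an event of probability $C/\sqrt n$ we obtain
\[
E_0+\sqrt n\,\Delta_n\le C\sqrt{\log n},\qquad M(0)\le\bbE\rho^3+1 .
\]
Proposition \ref{prop:det}, the deterministic form of Theorem \ref{thm:train}, then gives
\[
|y(t)-\Phi_t(y(0))|<\e:=C\,\frac{\log n}{\sqrt n}\quad\text{for all }t\ge0 .
\]
By Lemma \ref{lem:tv}, for every Borel set $F$,
\[
\bbP^{(n)}_x(t)(F)\le\bbP^{(n)}_x\big(\Phi_t^{-1}(F^\e)\big)+\frac C{\sqrt n}\le\bbP^\infty_x(t)(F^\e)+\frac {2C}{\sqrt n}.
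\]
The same two steps in the opposite order give $\bbP^\infty_x(t)(F)\le\bbP^{(n)}_x(t)(F^\e)+2C/\sqrt n$.
\end{proof}

\begin{remark}\label{rem:law}
Suppose that the four parameters of a perceptron are independent, and that $\sigma(u_x)$ is not almost surely zero for at least one $x\in S$. Then (I) implies $\bbE\rho^6<\infty$. Indeed, a sum of two independent variables lies in $L^6$ only if both do, and the same holds for a product when neither factor vanishes almost surely.
\end{remark}

\appendix

\section{The Edgeworth series (Proof of Theorem \ref{thm:init})}\label{app:edgeworth}

Let $\mu$ be the law of $p=(p(x_1),\dots,p(x_k))$, and write $\hat\mu(\xi)=\int e^{i\xi\cdot y}d\mu(y)$.

\subsection{Splitting the law}
We have $p=W^{(2)}s+b^{(2)}\one$, where $s=(\sigma(u_{x_i}))_i$ and $\one=(1,\dots,1)$. Since $\Sigma$ is non-degenerate, no proper subspace carries $\mu$. So $p_1,\dots,p_k$ span $\R^k$ with positive probability, and therefore so do $s_1,\dots,s_k,\one$. Condition on values of the $(W^{(1)}_j,b^{(1)}_j)$ for which the latter happens. Then $p_1+\dots+p_k$ is a surjective linear image of the $(W^{(2)}_j,b^{(2)}_j)$, which have a conditional density. Thus $\mu^{*k}$ has a non-zero absolutely continuous part.

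Truncating the density of that part, we obtain with $m=k$
\[
\mu^{*m}=\mu_1+\mu_2,\qquad \mu_1\ge0\text{ with a bounded density},\qquad \mu_2\ge0\text{ of mass }\tau<1 .
\]
If some $\mu^{*m}$ has a bounded density, use that $m$ and $\mu_2=0$ instead.

Let $d=\lfloor n/m\rfloor$ and expand $\mu^{*n}=\mu^{*(n-md)}*(\mu_1+\mu_2)^{*d}$. After rescaling by $n^{-1/2}$, the terms with fewer than two factors $\mu_1$ define $\eta_n$, and the others define $\nu_n\,dy$. For $d\ge2$ the mass of $\eta_n$ is at most $\tau^d+d\tau^{d-1}$, which proves both claims about $\eta_n$.

By Fourier inversion, it remains to show that
\[
R_n(\xi)=\hat\nu_n(\xi)-e^{-\xi\cdot\Sigma\xi/2}\sum_{j=0}^l\frac{T_n(i\xi)^j}{j!}
\]
has $L^1$ norm $O(n^{-(l-1)/2})$.

\subsection{Low frequencies}
Put $\Lambda=n\log\hat\mu(\xi/\sqrt n)+\frac12\xi\cdot\Sigma\xi$ and $T=T_n(i\xi)$. By the definition of the cumulants, $T$ is the Taylor polynomial of degree $l$ of $\Lambda$. Hence, for a small $\delta>0$ and $|\xi|\le\delta\sqrt n$,
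\[
|\Lambda|,|T|\le \frac{C|\xi|^3}{\sqrt n}\le\tfrac14\,\xi\cdot\Sigma\xi,\qquad |\Lambda-T|\le \frac{C|\xi|^{l+1}}{n^{(l-1)/2}} .
\]
We also have $|\hat\nu_n(\xi)-\hat\mu(\xi/\sqrt n)^n|\le Ce^{-cn}$ and
\[
\Big|e^\Lambda-\sum_{j=0}^l \frac{T^j}{j!}\Big|\le\big(|\Lambda-T|+|T|^{l+1}\big)\,e^{\max(|\Lambda|,|T|)}.
\]
Together these give
\[
|R_n(\xi)|\le Cn^{-(l-1)/2}(1+|\xi|)^{3l+3}e^{-\xi\cdot\Sigma\xi/4}+Ce^{-cn},
\]
whose integral over $|\xi|\le\delta\sqrt n$ is $O(n^{-(l-1)/2})$.

\subsection{High frequencies}
As $\mu_1$ has a bounded density, $\hat\mu_1$ lies in $L^2$, vanishes at infinity, and satisfies $|\hat\mu_1|<1-\tau$ away from the origin. So $\beta:=\tau+\sup_{|\xi|\ge\delta}|\hat\mu_1|<1$. From $\binom dj\le d^2\binom{d-2}{j-2}$ for $j\ge2$, we get
\[
\int_{|\xi|\ge\delta\sqrt n}|\hat\nu_n|\le d^2\beta^{d-2}\,n^{k/2}\int_{\R^k}|\hat\mu_1|^2\le Ce^{-cn}.
\]
The other term of $R_n$ is a Gaussian times a polynomial with bounded coefficients, so its integral over this region is also exponentially small. \qed

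\section{Outputs during training (Proof of Theorem \ref{thm:train})}\label{app:train}

\subsection{The deterministic estimate}

\begin{proposition}\label{prop:det}
Assume {\rm(T)}. Let $S$ be a compact set containing the $X_i$, and let $M_*\ge1$. There are $c,C$ such that {\rm(i)--(iii)} of Theorem \ref{thm:train} hold for every $n$ and every $\theta(0)$ with
\[
M(0)\le M_*,\qquad \Delta_n+E_0/\sqrt n\le c .
\]
\end{proposition}

\begin{proof}
Put $r_*=\lambda_\infty/(4M_*)$. For $c$ small, $\lambda(0)\ge\lambda_\infty-N\Delta_n\ge\lambda_\infty/2$, so $r(0)\ge2r_*$. Lemma \ref{lem:mono} then gives $r(t)^2\ge4r_*^2-C_0c\ge r_*^2$ for all $t$. Thus $r_*M\le\lambda$, and integrating \eqref{eq:decay} yields
\begin{equation}\label{eq:integral}
\int_0^\infty|E|\,dt\le\int_0^\infty M|E|\,dt\le\frac{E_0}{r_*}.
\end{equation}
Inserting this in \eqref{eq:speed} gives
\begin{equation}\label{eq:drift}
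|K_{zw}(t)-K_{zw}(0)|\le CE_0/\sqrt n ,
\end{equation}
which proves (i). Hence $\lambda(t)\ge\lambda_\infty-N\omega_n$, and \eqref{eq:decay} proves (ii).

For (iii), let $D_x(t)=f_{\theta(t)}(x)-f_\infty(x,t)$. By \eqref{eq:linear} and \eqref{eq:flow},
\[
\dot D_x=-K^\infty_{xX}D_X+g_x,\qquad D_x(0)=0,\qquad g_x:=(K^\infty_{xX}-K_{xX})E .
\]
By (i) and \eqref{eq:integral}, $\int_0^\infty|g_x|\,dt\le CE_0\omega_n$ for all $x\in S$. The row $L_x=K^\infty_{xX}(K^\infty_{XX})^{-1}$ is bounded on $S$, and
\[
D_X(t)=\int_0^te^{-(t-s)K^\infty_{XX}}g_X(s)\,ds,\qquad D_x(t)-L_xD_X(t)=\int_0^t(g_x-L_xg_X)\,ds .
\]
The matrix exponential has norm at most $1$, so both integrals are bounded by $CE_0\omega_n$.
\end{proof}

\subsection{The initial data}
We now prove \eqref{eq:initial}. The first bound holds because $\bbE E_0^2=|Y|^2+\sum_i\bbE\,p(X_i)^2$.

For the second we use a standard inequality, obtained by symmetrization and the maximal inequality for sub-Gaussian variables \cite[Sections 2.5 and 11.3]{BLM}. If $|g_1|,\dots,|g_J|\le G$ with $\bbE G(\hat\theta)<\infty$, then
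\[
\bbE\max_{i\le J}\Big|\frac1n\sum_{j=1}^ng_i(\hat\theta_j)-\bbE g_i(\hat\theta)\Big|\le\frac{2\sqrt{2\log 2J}}{n}\;\bbE\Big(\sum_{j=1}^nG(\hat\theta_j)^2\Big)^{1/2}.
\]
By \eqref{eq:kappa}, the map $(z,w)\mapsto\kappa_{zw}$ is Lipschitz on $[a,b]^2$ with the integrable constant $C(1+|\hat\theta|)^3$. Replacing $[a,b]^2$ by a regular grid of $J=(n+1)^2$ points therefore changes $\bbE\Delta_n$ by at most $C/n$. On the grid, apply the inequality with $G=C\rho^2$. For $q\in[3,4]$, monotonicity of the $\ell^q$ norms and Jensen's inequality give
\[
\bbE\Big(\sum_j\rho_j^4\Big)^{1/2}\le\bbE\Big(\sum_j\rho_j^q\Big)^{2/q}\le(n\,\bbE\rho^q)^{2/q},
\]
and \eqref{eq:initial} follows.

Taking $q=3$ shows that $\Delta_n+E_0/\sqrt n\to0$ in probability. Also $M(0)\to\bbE\rho^3$ by the law of large numbers. So Proposition \ref{prop:det}, with $M_*=\bbE\rho^3+1$, applies with probability tending to $1$. \qed

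\section{Third moments do not suffice for the rates}\label{app:example}

This appendix is not used in the proofs above. It gives a law satisfying (I) and (T) for which the kernel and output bounds of Theorem \ref{thm:B}, and the bound of Theorem \ref{thm:C}, all fail by a power of $n$.

\subsection{The law}
Let $\sigma=\sin$, $x=X=(0,1)$ and $Y=0$. Let $A$ be symmetric with $\bbP(|A|>s)=s^{-10/3}$ for $s\ge1$. Let $U,V,b^{(2)}$ be uniform on $[-1,1]$, with all four variables independent. For a small $h>0$ set
\[
W^{(2)}=A,\qquad W^{(1)}=hU/A,\qquad b^{(1)}=hV/A .
\]
Then $\hat\theta$ has a density and third moments, and $p$ is bounded and centered at each input. Moreover $\Sigma$ is non-degenerate: a relation $v\cdot p(X)=0$ forces $v\cdot\one=0$ because of $b^{(2)}$, while $p(0)-p(1)$ is not almost surely zero.

By \eqref{eq:kappa}, uniformly in $A,U,V$,
\[
\kappa_{XX}=\one\one^\top+A^2B+O(h^2),\qquad B=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
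\]
As $h\to0$, $K^\infty_{XX}$ tends to $\one\one^\top+\frac52B$. This matrix has eigenvalues $(19\pm\sqrt{221})/4$ and does not commute with $B$. We may therefore fix $h$ so that the eigenvalues and unit eigenvectors of $K^\infty_{XX}$ satisfy $0<\lambda_1<\lambda_2/7$ and $v_2\cdot Bv_1\ne0$. In particular (I) and (T) hold.

\subsection{Failure of the rates}
Below, $O$ and $\asymp$ are meant in probability as $n\to\infty$. Since $\kappa_{XX}-A^2B$ is bounded,
\[
K_{XX}(0)-K^\infty_{XX}=\zeta_nB+O(n^{-1/2}),\qquad \zeta_n=\frac1n\sum_jA_j^2-\bbE A^2 .
\]
Since $\bbP(A^2>s)=s^{-5/3}$, the variables $n^{2/5}\zeta_n$ converge to a stable law without atoms \cite[XVII.5]{Feller}. Thus $|\zeta_n|\asymp n^{-2/5}$, and the kernel bound already fails at $t=0$.

Let $\tilde\lambda_i,\tilde v_i$ be the eigenvalues and unit eigenvectors of $K_{XX}(0)$. With suitable signs, they are within $O(n^{-2/5})$ of $\lambda_i,v_i$. The identity
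\[
(\tilde\lambda_1-\lambda_2)\,v_2\cdot\tilde v_1=v_2\cdot\big(K_{XX}(0)-K^\infty_{XX}\big)\tilde v_1
\]
gives $|v_2\cdot\tilde v_1|\asymp n^{-2/5}$, and the central limit theorem gives $|\tilde v_1\cdot E(0)|\asymp1$. By \eqref{eq:integral}, \eqref{eq:drift} and variation of constants, $E(t)=e^{-tK_{XX}(0)}E(0)+O(n^{-1/2})$ uniformly in $t$. At $t_n=(\log n)/(2\lambda_2)$ we get
\[
v_2\cdot E(t_n)=e^{-\tilde\lambda_1t_n}\,(v_2\cdot\tilde v_1)\,(\tilde v_1\cdot E(0))+O(n^{-1/2}).
\]
The first term has order $n^{-2/5-\lambda_1/(2\lambda_2)}$, and $\frac25+\frac{\lambda_1}{2\lambda_2}<\frac{33}{70}<\frac12$. So $|v_2\cdot E(t_n)|\ge2n^{-33/70}$ with probability tending to $1$.

Under the linear flow, the $v_2$ component at time $t_n$ is exactly $n^{-1/2}$ times its initial value. Hence $|f_{\theta(t_n)}(X)-f_\infty(X,t_n)|\ge n^{-33/70}$ with probability tending to $1$. Testing the set $F=\{y:|v_2\cdot y|\ge2n^{-33/70}\}$ shows that $\pi\big(\bbP^{(n)}_x(t_n),\bbP^\infty_x(t_n)\big)\ge n^{-33/70}$ for large $n$.

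\end{document}
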